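# Monotonic Exploration Rules and the Convergence of SARSA

Claude

*Autonomous unpublished manuscript*

## Abstract

SARSA learns the value of the randomized policy that it executes, while an exploration rule recomputes this policy from the current estimates. For Boltzmann exploration at a fixed temperature, it has remained open whether tabular SARSA with decaying step sizes always converges. We show that it does not, and we determine exactly when it does. With $m$ actions and discount $\gamma$, it converges on every Markov decision process if and only if $(1-\gamma)e^{2/\gamma}\ge(m-1)(1+\gamma)$. For two actions, this means $\gamma\le0.833\ldots$, whatever the temperature. Every smooth exploration rule has such a threshold. Above it, there is a process with a unique fixed point on which SARSA, SARSA($\lambda$) and Monte Carlo control almost surely fail to converge, and approximating fixed points is PPAD-hard. A rule is safe for all discounts exactly if it is monotonic in the sense introduced for differentiable sorting networks.

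## 1 Introduction

SARSA was proposed by Rummery and Niranjan [1] and is the standard on-policy control algorithm in reinforcement learning [2]. It keeps a table of action values and acts randomly according to this table. It converges if exploration fades out, or if the action probabilities depend only on the ranks of the values [3]. Neither result covers a fixed smooth rule such as the Boltzmann (softmax) rule. For such rules, fixed points exist [4, 5], but convergence has been proved only under a non-expansion or smallness condition [6–9].

The quantity that SARSA propagates is an average of action values, with weights that depend on these values. The same expression serves as the relaxed maximum in differentiable sorting networks. There, Petersen *et al.* [10] observed that the logistic relaxation is not monotonic. They showed that monotonicity requires a heavy-tailed sigmoid, and that it passes from single swaps to networks of any depth.

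In this work, we view a Markov decision process (MDP) as a network of relaxed maxima with feedback, and show that this criterion decides convergence. A partial derivative of the wrong sign lets a pair of states amplify a signal, provided that the discount is close enough to $1$. We connect such amplifiers in a ring with one inversion. The ring has a single fixed point, which is unstable and which SARSA almost surely avoids.

**Contributions.** We give the exact discount threshold for the convergence of tabular SARSA under any smooth exploration rule, and we compute it for the Boltzmann rule. Above the threshold, we prove almost sure non-convergence from every initial table and for every trace parameter. We also prove that approximating the fixed point is PPAD-hard there, although there is only one agent.

## 2 Related Work

In 1996, Littman and Szepesvári [6] proved convergence of tabular learning whenever the operator that summarizes the action values is a non-expansion. Singh *et al.* [3] treated SARSA with vanishing or rank-based exploration. Our Theorem 3 is essentially their contraction argument. The new part is its converse.

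De Farias and Van Roy [4] and Perkins and Pendrith [5] showed that continuous exploration rules guarantee fixed points, leaving convergence open. Perkins and Precup [7], Melo *et al.* [8] and Zou *et al.* [9] obtained convergence with linear features for rules with a sufficiently small Lipschitz constant. Zhang *et al.* [11] allow any Lipschitz constant and obtain convergence to a bounded region.

Closest to this work, Littman [12] and Asadi and Littman [13] showed that the Boltzmann operator can have several fixed points. The latter also simulate SARSA with a constant step size and observe unstable estimates. This does not decide the case of decaying step sizes, where the estimates may settle at one of the fixed points. Non-expansive replacements for the Boltzmann operator include mellowmax [13] and resmax [14].

The classical examples of oscillation use discontinuous policies, together with function approximation [15] or with Monte Carlo updates at selected frequencies [16]. To our knowledge, neither almost sure non-convergence of tabular SARSA under a smooth rule nor an exact condition for convergence was known.

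**Tools.** Instability of long negative feedback loops is a classical phenomenon [17]. Avoidance of unstable points by stochastic approximation is due to Pemantle [18] and to Brandière and Duflo [19]. We prove the variant that we need. Our hardness proof reduces from the Pure-Circuit problem of Deligkas *et al.* [20].

## 3 Background: SARSA

We consider finite MDPs with $m\ge2$ actions per state, discount $\gamma\in(0,1)$, transition probabilities $P(s'\mid s,a)$, and bounded random rewards with means $r(s,a)$. Each action ends the episode with positive probability. Episodes start from a distribution with full support. We write $e=(s,a)$ for state–action pairs and $\|\cdot\|$ for the maximum norm.

At step $t\ge1$, SARSA($\lambda$) executes $e_t$, observes $r_t$ and $s_{t+1}$, and draws $a_{t+1}$ from a distribution $\pi(Q_t(s_{t+1},\cdot))$. It then sets
$$\delta_t=r_t+\gamma Q_t(e_{t+1})-Q_t(e_t),\qquad \chi_t=\gamma\lambda\chi_{t-1}+\mathbf 1_{e_t},\qquad Q_{t+1}(e)=Q_t(e)+\alpha_t(e)\,\delta_t\,\chi_t(e).$$
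When an episode ends, the term $\gamma Q_t(e_{t+1})$ is omitted, and afterwards the trace $\chi$ is reset to $0$. *One-step SARSA* is the case $\lambda=0$.

The *offline* version holds the table fixed during an episode and adds $\alpha(e)\sum_t\delta_t\chi_t(e)$ at its end, using the step sizes of the last step. For $\lambda=1$, this is every-visit Monte Carlo control.

The *standard step sizes* are $\alpha_t(e)=c\,t^{-\omega}$ and $\alpha_t(e)=c\,N_t(e)^{-\omega}$. Here $c>0$, $\frac12<\omega\le1$, and $N_t(e)$ counts the visits to $e$ up to and including step $t$.

### 3.1 Exploration Rules as Relaxed Maxima

**Definition 1 (Exploration Rule).** A rule is a continuously differentiable map $\pi:\mathbb R^m\to(0,1)^m$ with $\sum_a\pi_a=1$ and $\pi(q+u\mathbf 1)=\pi(q)$ for all $u\in\mathbb R$. Its *relaxed maximum* and its *gain* are
$$V(q)=\sum_a\pi_a(q)\,q_a,\qquad L=\sup_q\|\nabla V(q)\|_1 .$$
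The rule is *monotonic* if $V$ is non-decreasing in every argument.

For $m=2$ and $\pi_1(q)=f(q_1-q_2)$ with a sigmoid $f$, the function $V$ is the relaxed maximum $\mathit{max}_f$ of [10], and the two notions of monotonicity agree. In general,
$$\min_a q_a\le V(q)\le\max_a q_a,\qquad V(q+u\mathbf 1)=V(q)+u. \tag{1}$$
The partial derivatives of $V$ therefore sum to $1$. Hence $L\ge1$, with equality exactly for monotonic rules (cf. [21]).

The expected target of one-step SARSA is
$$(TQ)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,V(Q(s',\cdot)).$$
A fixed point of $T$ is a table that equals the action values of the policy it induces.

## 4 Monotonicity and Convergence

We first locate the threshold for an arbitrary rule. In Section 4.2, we evaluate it for specific rules.

### 4.1 Theory

**Definition 2 (Convergent Rule).** A rule is *convergent at* $\gamma$ if one-step SARSA converges almost surely on every MDP with discount $\gamma$, for every initial table and all standard step sizes with $c\le1$.

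**Theorem 3 (Convergence).** *Suppose that $\gamma L<1$, or that $\gamma L=1$ and $\pi$ is real analytic. Then the rule is convergent at $\gamma$, and the limit is the unique fixed point of $T$.*

*Proof.* We claim that $\|TQ-TQ'\|<\|Q-Q'\|$ for $Q\ne Q'$. This is clear if $\gamma L<1$. If $\gamma L=1$, equality would make $V$ affine with slope $L>1$ along a segment. By analyticity, this would extend to the whole line, contradicting (1). As $T$ maps a large cube into itself, it has a fixed point $Q^*$, which is then unique.

The updates are convex combinations, so the table is bounded. Each pair thus opens each episode with probability bounded below. Since episode lengths have geometric tails, each pair is visited at a positive fraction of the steps.

Fix $e$ and put $\alpha_t=\alpha_t(e)\mathbf 1[e_t=e]$. Almost surely, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The variables $\xi_t=\delta_t-(TQ_t-Q_t)(e_t)$ are bounded martingale differences, so $R_t=\sum_{j\ge t}\alpha_j\xi_j$ exists and tends to $0$. Moreover,
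$$Q_{t+1}(e)+R_{t+1}=(1-\alpha_t)\big(Q_t(e)+R_t\big)+\alpha_t\big((TQ_t)(e)+R_t\big).$$
Almost surely, every table $\bar Q$ therefore satisfies
$$\limsup_t\|Q_t-\bar Q\|\le\limsup_t\|TQ_t-\bar Q\|. \tag{2}$$
Let $d=\limsup\|Q_t-Q^*\|$. If $d>0$, then (2) and compactness give $d\le\max_{\|Q-Q^*\|\le d}\|TQ-Q^*\|<d$. Thus $d=0$. ∎

For the converse, we assume $\gamma L>1$ and first extract an amplifier from the rule.

**Lemma 4 (Amplifier).** *There are $x\in\mathbb R^m$, $\sigma\in\{\pm1\}^m$, $\theta\in(0,\gamma)$ and $b>0$ with the following property. Let*
$$g(z)=\tfrac12\big(V(x+z\sigma)-V(x-z\sigma)\big),\qquad G(z)=g(\theta z).$$
*Then $G$ is odd and strictly increasing on $[-b,b]$, with $G'(0)>1$, $G(b)=b$, and $G(z)>z$ on $(0,b)$.*

*Proof.* Choose $q$ and $\sigma$ with $\sigma\cdot\nabla V(q)>1/\gamma$, and put $\psi(t)=V(q+t\sigma)$. By (1), $|\psi(t)|\le\|q\|+|t|$. Hence the component $(t_1,t_2)$ of $\{\psi'>1/\gamma\}$ that contains $0$ is bounded, and $\psi'=1/\gamma$ at its endpoints.

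Let $t_0$ maximize $\psi'$ on this interval. Put $x=q+t_0\sigma$ and $\rho=\min(t_0-t_1,\,t_2-t_0)$. On $[0,\rho)$, the derivative $g'(z)=\frac12(\psi'(t_0+z)+\psi'(t_0-z))$ lies in $(1/\gamma,\,g'(0)]$. Also $g'(\rho)<g'(0)$. Thus
$$\rho/\gamma<g(\rho)<\rho\,g'(0).$$
For $\theta=\rho/g(\rho)$, we obtain $\theta<\gamma$ and $G'(0)>1$. The map $G$ is strictly increasing on $[0,g(\rho)]$ and fixes $g(\rho)$. Let $b$ be its smallest positive fixed point. ∎

Transition probabilities cannot be negative. To obtain weights of both signs, we carry each signal on two states.

**Definition 5 (Network of Units).** A *unit* $u$ consists of two states $u^+$ and $u^-$. Its *signal* in a table $Q$ is
$$z_u(Q)=\tfrac12\big(V(Q(u^+,\cdot))-V(Q(u^-,\cdot))\big).$$
A network is given by weights $w_{uv}$ with $\sum_v|w_{uv}|\le\theta$ and offsets $o_u\in[-1,1]$. In state $u^{\epsilon}$, action $a$ has mean reward $x_a+\epsilon\sigma_ao_u$. It leads to $v^{\epsilon\sigma_a\operatorname{sgn}w_{uv}}$ with probability $|w_{uv}|/\gamma$, and ends the episode with the remaining probability.

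Let $\bar V_v$ be the average of $V(Q(v^+,\cdot))$ and $V(Q(v^-,\cdot))$. Then
$$(TQ)(u^\epsilon,a)=x_a+\sum_v|w_{uv}|\,\bar V_v+\epsilon\sigma_a\Big(o_u+\sum_vw_{uv}z_v(Q)\Big). \tag{3}$$
The middle term depends on neither $a$ nor $\epsilon$. By (1), it cancels from the signal:
$$z_u(TQ)=g\Big(o_u+\sum_vw_{uv}z_v(Q)\Big). \tag{4}$$
If $\|TQ-Q\|\le1$, then $\|Q\|$ and all $|z_u(Q)|$ are at most $Z=(\|x\|+2)/(1-\gamma)$, whatever the network.

The *ring* $\mathcal M_n$ has units $1,\dots,n$, indexed modulo $n$, and no offsets. Unit $i$ reads only unit $i-1$, with weight
$$w_1=-\theta_0,\qquad w_2=\dots=w_n=\theta,\qquad\text{where }\theta_0=\theta\min(1,b/Z).$$
The start state is uniform. Each reward is its mean plus an independent fair sign.

**Lemma 6 (Fixed Point of the Ring).** *On $\mathcal M_n$, the operator $T$ has exactly one fixed point $Q^*$. Each of its rows has the form $x+c_i\mathbf 1$.*

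*Proof.* At a fixed point, (4) gives $z_1=G(-\theta_0z_n/\theta)$. The argument lies in $[-b,b]$, so $z_1\in[-b,b]$ and $\operatorname{sgn}z_1=-\operatorname{sgn}z_n$. On the other hand, the iterate $z_n=G^{n-1}(z_1)$ has the sign of $z_1$. Hence all signals vanish.

By (3), the fixed points are thus exactly the tables $Q(i^\pm,\cdot)=x+c_i\mathbf 1$ with $c_i=|w_i|(V(x)+c_{i-1})$. This system has a unique solution because $|w_i|<1$. ∎

Next, we describe the mean dynamics. Let $P_Q(e,(s',a'))=P(s'\mid e)\,\pi_{a'}(Q(s',\cdot))$. Let $D_Q(e)>0$ be the expected number of visits to $e$ in an episode during which the table is held at $Q$. For such an episode, put $U=\sum_t\delta_t\chi_t$. Conditioning on each visit to $e$ and summing the subsequent errors gives
$$\mathbb E\,U=\operatorname{diag}(D_Q)\,(I-\gamma\lambda P_Q)^{-1}(TQ-Q). \tag{5}$$

An episode moves from unit $i$ to unit $i-1$ with probability $|w_i|/\gamma\le p:=\theta/\gamma<1$, regardless of the action. The expected number $\nu_i$ of visits to unit $i$ is therefore between $1/n$ and $1/(n(1-p))$. By symmetry, $D_{Q^*}(i^\pm,a)=\nu_i\pi_a(x)/2$. Any two entries of $D_{Q^*}$ thus differ by a factor of at most
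$$R=\frac1{(1-p)\min_a\pi_a(x)},$$
which does not depend on $n$.

**Lemma 7 (Instability).** *There is an $n$ for which the following holds on $\mathcal M_n$. Let $\lambda\in[0,1]$. Let $K$ be a positive diagonal matrix with entry $\kappa_{ia}$ at both pairs $(i^\pm,a)$, where $\max\kappa\le R\min\kappa$. Then*
$$J_0=K\,(I-\gamma\lambda P_{Q^*})^{-1}\big(T'(Q^*)-I\big)$$
*has an eigenvalue with positive real part.*

*Proof.* After rescaling $K$, we may assume $\kappa_{ia}\in[1,R]$. Write $d_a=\partial_aV(x)$ and $\pi_a=\pi_a(x)$. For $\operatorname{Re}\mu>0$, define
$$H_i(\mu)=w_i\sum_a\sigma_a\Big(\lambda\pi_a+(d_a-\lambda\pi_a)\frac{\kappa_{ia}}{\mu+\kappa_{ia}}\Big),\qquad H=\prod_{i=1}^nH_i .$$

*Every solution of $H(\mu)=1$ is an eigenvalue.* Put $y_0=1$ and $y_i=H_i(\mu)y_{i-1}$, so that $y_n=y_0$. Define the non-zero vectors
$$u(i^\epsilon,a)=\epsilon\sigma_aw_iy_{i-1},\qquad v(i^\epsilon,a)=\frac{\kappa_{ia}}{\mu+\kappa_{ia}}\,u(i^\epsilon,a).$$
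By Lemma 6, the entry of $T'(Q^*)v+\gamma\lambda P_{Q^*}(u-v)$ at $(i^\epsilon,a)$ is
$$\epsilon\sigma_aw_i\sum_{a'}\big(d_{a'}v+\lambda\pi_{a'}(u-v)\big)\big((i-1)^+,a'\big)=\epsilon\sigma_aw_i\,H_{i-1}(\mu)\,y_{i-2}=u(i^\epsilon,a).$$
Thus $(T'(Q^*)-I)v=(I-\gamma\lambda P_{Q^*})(u-v)$. As $K(u-v)=\mu v$, we get $J_0v=\mu v$.

*A solution exists for large $n$.* Let $C=2+\|d\|_1$. Three estimates hold uniformly in $n$, $\lambda$ and $K$:

1. On the right half-plane, $|H_i|\le C$.
2. For real $\mu\ge\mu_1$, where $\mu_1$ is a large constant, $|H_i(\mu)|\le\theta(1+CR/\mu)\le\gamma$.
3. For a small constant $\mu_0>0$, we have $\theta H_i(\mu_0)/w_i\ge G'(0)-C\mu_0=:A>1$. Hence $H(\mu_0)\le-(\theta_0/\theta)A^n$.

Suppose that, for arbitrarily large $n$, some choice of $\lambda$ and $K$ leaves $1-H$ without zeros in the right half-plane. Let $F_n$ be the holomorphic $n$-th root of $1-H$ that is positive on $[\mu_1,\infty)$. By the first estimate, $|F_n|\le1+C$. By the second, $F_n\to1$ on $[\mu_1,\infty)$. Vitali's theorem then gives $F_n\to1$ on the whole half-plane. However, the third estimate gives $|F_n(\mu_0)|\ge(\theta_0/\theta)^{1/n}A\to A>1$, a contradiction. ∎

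**Theorem 8 (Non-Convergence).** *If $\gamma L>1$, there is an MDP with discount $\gamma$ and a unique fixed point on which SARSA($\lambda$) converges with probability $0$. The same MDP works for every $\lambda\in[0,1]$, online and offline, for all standard step sizes and every initial table. For online one-step SARSA with $c\le1$, the policy almost surely fails to converge as well.*

*Proof.* We use the ring of Lemma 7. By (5) and Lemma 6, the only possible limit is $Q^*$. The linearized dynamics at $Q^*$ have the form $J_0$, and the reward noise excites their unstable direction. Appendix A carries out both steps. ∎

**Corollary 9 (Monotonicity Criterion).** *A rule is convergent at every $\gamma<1$ if and only if it is monotonic. In that case, $\pi_a(-d\,\mathbf 1_a)\ge\pi_a(-\mathbf 1_a)/d$ for all actions $a$ and all $d\ge1$.*

*Proof.* If $L=1$, Theorem 3 applies for all $\gamma<1$. If $L>1$, Theorem 8 applies for all $\gamma\in(1/L,1)$. The inequality is a rearrangement of $V(-d\,\mathbf 1_a)\le V(-\mathbf 1_a)$. ∎

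**Discussion.** The last inequality is the heavy-tail condition of [10, Theorem 5] in integrated form: an action that trails by $d$ must be tried with probability $\Omega(1/d)$. If a rule picks the best action after adding noise of finite mean, this probability is $o(1/d)$. Every such rule therefore fails for discounts close to $1$.

We claim sufficiency only for $\lambda=0$. We do not decide the single value $\gamma=1/L$ for rules that are not analytic.

### 4.2 Exploration Rules

We now compute the threshold $1/L$ for common rules. Table 1 gives an overview.

**Boltzmann rule.** Here $\pi_a(q)\propto e^{\beta q_a}$ with $\beta>0$.

**Theorem 10 (Boltzmann Threshold).** *For every $\beta>0$, the Boltzmann rule on $m$ actions is convergent at $\gamma$ if and only if*
$$(1-\gamma)\,e^{2/\gamma}\ \ge\ (m-1)(1+\gamma).$$

*Proof.* Since $V_\beta(q)=V_1(\beta q)/\beta$, the gain does not depend on $\beta$, and we take $\beta=1$. Then $\partial_aV=\pi_a(1+q_a-V)$.

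Let $\sigma$ be a non-constant sign vector. Let $v$ be the total probability of the actions with $\sigma_a=1$. Let $E_+$ and $E_-$ be the entropies of $\pi$ conditioned on $\sigma_a=1$ and on $\sigma_a=-1$. As $q_a-\ln\pi_a$ does not depend on $a$,
$$\sigma\cdot\nabla V=2v-1+2v(1-v)\Big(\ln\frac v{1-v}+E_--E_+\Big).$$
For each $v$, the maximum of $E_--E_+$ is $\ln(m-1)$. Put $2v-1=\tanh u$ and $k=\frac12\ln(m-1)$. The expression becomes
$$\varphi(u)=\tanh u+\frac{u+k}{\cosh^2u}.$$
This function tends to $\pm1$ as $u\to\pm\infty$ and exceeds $1$ for large $u$. Hence $L=\max\varphi>1$ is attained at a critical point. There $(u+k)\tanh u=1$, which gives $L=\varphi(u)=u+k$. Thus $\tanh(L-k)=1/L$, that is,
$$e^{2L}\,\frac{L-1}{L+1}=m-1 .$$
The left side increases for $L>1$, so the stated inequality is equivalent to $\gamma L\le1$. The rule is analytic, and Theorems 3 and 8 complete the proof. ∎

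**Sigmoid rules.** For two actions and a sigmoid $f$, put $h(d)=d\,(2f(d)-1)$. Then $\nabla V=\frac12(1+h',\,1-h')$, so $L=\max(1,\sup|h'|)$. For the Gaussian CDF, the supremum is attained at $d=\sqrt2$, and $L=\operatorname{erf}(1)+2/(e\sqrt\pi)$. The reciprocal, Cauchy and error-optimal sigmoids of [10] are monotonic.

**Uniform mixing.** Playing a uniformly random action with probability $\varepsilon$ multiplies $h$ by $1-\varepsilon$. This makes the two-action Boltzmann rule monotonic exactly if $\varepsilon\ge1-1/L=0.166\ldots$

**Inverse gap rule.** For any $m$, let $\pi_a=1/(\beta(\tau-q_a))$, where $\tau>\max_aq_a$ normalizes the probabilities (cf. [14, 22]). Then $V=\tau-m/\beta$. As $\tau$ increases in each $q_a$, this rule is monotonic.

*Table 1: Gain and discount threshold of each rule, rounded to two decimals.*

| Rule | Actions | Monotonic | Gain $L$ | Convergent for |
|---|---|---|---|---|
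| Boltzmann | 2 | ✗ | 1.20 | $\gamma\le0.83$ |
| Boltzmann | 4 | ✗ | 1.42 | $\gamma\le0.70$ |
| Boltzmann | 18 | ✗ | 1.97 | $\gamma\le0.51$ |
| Gaussian noise | 2 | ✗ | 1.26 | $\gamma\le0.80$ |
| Reciprocal, Cauchy, optimal [10] | 2 | ✓ | 1 | all $\gamma<1$ |
| Inverse gap | any | ✓ | 1 | all $\gamma<1$ |

## 5 Hardness for Other On-Policy Methods

Expected SARSA, multi-step SARSA and Monte Carlo control all seek a fixed point of $T$. If $\gamma L<1$, iterating $T$ finds it at a geometric rate. Above the threshold, the problem itself is hard, whichever update is used.

**Theorem 11 (Hardness).** *Fix a rule and a discount with $\gamma L>1$. There is a constant $\varepsilon>0$ such that it is PPAD-hard, given an MDP, to find $Q$ with $\|TQ-Q\|\le\varepsilon$. This holds with rewards bounded by a constant and at most two successor states per action.*

*Proof.* In Pure-Circuit, each node of a possibly cyclic circuit is an output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to the following conditions:

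- A NOR gate has two inputs. Its output is $1$ if both are $0$, and it is $0$ if at least one is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [20].

We represent each node by a unit. We read its signal as $1$ if $z\ge0.9b$, as $0$ if $z\le-0.9b$, and as $\bot$ otherwise. To the output $v$ of a NOR gate with inputs $u,u'$, we attach the form $f_v=-\frac12(z_u+z_{u'})-\frac b2$. To the two outputs of a PURIFY gate with input $u$, we attach $z_u+\frac b2$ and $z_u-\frac b2$.

Put $\eta=\min(1/b,\ b/(Z+b))$. By Lemma 4, there is a constant $k$ with $G^k(\eta b/4)\ge0.95b$. For each node $v$, we build a chain of $k$ units that ends in $v$. The first unit has the weights and offset of the form $\theta\eta f_v$. Each later unit reads its predecessor with weight $\theta$.

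Suppose that $\|TQ-Q\|\le2\varepsilon\le1$. All signals are at most $Z$ in absolute value, so $|\eta f_v|\le b$. The functions $V$ and $G$ are Lipschitz on bounded sets. Applying (4) along the chain therefore gives
$$|z_v-G^k(\eta f_v)|\le0.05b$$
for a small enough constant $\varepsilon$. Hence $|z_v|\le1.05b$. Moreover, $v$ reads $1$ if $f_v\ge b/4$, and it reads $0$ if $f_v\le-b/4$.

If both inputs of a NOR gate read $0$, then $f_v\ge0.4b$. If one reads $1$, then $f_v\le0.075b-0.5b<-b/4$. The two forms of a PURIFY gate differ by $b$, so one has absolute value at least $b/2$. If the input reads $0$ or $1$, both forms have its sign and absolute value at least $0.4b$. All gates are thus satisfied.

The construction uses finitely many constants, which depend only on $\pi$ and $\gamma$. We replace the rewards and probabilities by rationals so close that every $\varepsilon$-approximate fixed point of the new MDP is a $2\varepsilon$-approximate fixed point of the old one. This is possible because such tables are uniformly bounded. ∎

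## 6 Conclusion

We determined when tabular SARSA converges under a fixed smooth exploration rule. The threshold is $\gamma L=1$, and the rules that work for every discount are exactly the monotonic ones. Boltzmann exploration exceeds the threshold at the usual discounts $0.9$ and $0.99$, for every temperature and every number of actions. The heavy-tailed sigmoids designed for differentiable sorting never exceed it.

## References

[1] G. Rummery and M. Niranjan, "On-line Q-learning using connectionist systems," technical report, University of Cambridge, 1994.

[2] R. Sutton and A. Barto, *Reinforcement Learning: An Introduction*, 2nd ed., MIT Press, 2018.

[3] S. Singh, T. Jaakkola, M. Littman, and C. Szepesvári, "Convergence results for single-step on-policy reinforcement-learning algorithms," *Machine Learning*, 2000.

[4] D. de Farias and B. Van Roy, "On the existence of fixed points for approximate value iteration and temporal-difference learning," *J. Optim. Theory Appl.*, 2000.

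[5] T. Perkins and M. Pendrith, "On the existence of fixed points for Q-learning and Sarsa in partially observable domains," *ICML*, 2002.

[6] M. Littman and C. Szepesvári, "A generalized reinforcement-learning model: Convergence and applications," *ICML*, 1996.

[7] T. Perkins and D. Precup, "A convergent form of approximate policy iteration," *NeurIPS*, 2002.

[8] F. Melo, S. Meyn, and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," *ICML*, 2008.

[9] S. Zou, T. Xu, and Y. Liang, "Finite-sample analysis for SARSA with linear function approximation," *NeurIPS*, 2019.

[10] F. Petersen, C. Borgelt, H. Kuehne, and O. Deussen, "Monotonic differentiable sorting networks," *ICLR*, 2022.

[11] S. Zhang, R. Tachet des Combes, and R. Laroche, "On the convergence of SARSA with linear function approximation," *ICML*, 2023.

[12] M. Littman, *Algorithms for Sequential Decision Making*, Ph.D. thesis, Brown University, 1996.

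[13] K. Asadi and M. Littman, "An alternative softmax operator for reinforcement learning," *ICML*, 2017.

[14] E. Miahi, R. MacQueen, A. Ayoub, A. Masoumzadeh, and M. White, "Resmax: An alternative soft-greedy operator for reinforcement learning," *Transactions on Machine Learning Research*.

[15] G. Gordon, "Chattering in SARSA(λ)," technical report, Carnegie Mellon University, 1996.

[16] D. Bertsekas and J. Tsitsiklis, *Neuro-Dynamic Programming*, Athena Scientific, 1996.

[17] J. Tyson and H. Othmer, "The dynamics of feedback control circuits in biochemical pathways," *Progress in Theoretical Biology*, 1978.

[18] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, 1990.

[19] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, 1996.

[20] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," *FOCS*, 2022.

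[21] M. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, 1980.

[22] N. Abe and P. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

## A Additional Proofs

Throughout, $a_k=k^{-\omega}$ and $|\cdot|$ is a Euclidean norm. The letter $C$ denotes constants that do not depend on $k$.

### A.1 Unstable Points Are Avoided

**Lemma 12.** *Let $(X_k)$ be a possibly time-inhomogeneous Markov chain in $\mathbb R^d$. Let $J$ be a real matrix with a left eigenvector $\ell$ whose eigenvalue $\mu$ has positive real part. Suppose that, for large $k$ and for $X_k$ near $x^*$,*
$$X_{k+1}=X_k+a_k\big(h_k(X_k)+\xi_k+r_k\big),$$
*where $h_k$ is $C^1$ with $h_k'(x)\to J$ as $(k,x)\to(\infty,x^*)$, and*
$$|r_k|\le Ca_k,\qquad\mathbb E[\xi_k\mid X_k]=0,\qquad\mathbb E[|\xi_k|^4\mid X_k]\le C,\qquad\mathbb E[|\ell\xi_k|^2\mid X_k]\ge1/C .$$
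*Here $r_k$ is a function of $X_k$. Then $\mathbb P(X_k\to x^*)=0$.*

*Proof.* Fix $\varrho\in(0,\operatorname{Re}\mu)$ such that $A=J-\varrho I$ has no eigenvalue on the imaginary axis. Given a small $\eta>0$, choose a ball $B$ around $x^*$ on which the hypotheses hold and $h_j'$ is within $\eta$ of $J$ for all large $j$. The constants below do not depend on $\eta$.

Start two independent copies $X,X'$ at a large time $k$ from the same point of $B$. Let $\mathcal E$ be the event that both stay in $B$ forever. Put $\zeta_j=\xi_j-\xi_j'$ if both have stayed in $B$ through time $j$. Otherwise, let $\zeta_j$ be an independent standard Gaussian vector. The $\zeta_j$ are martingale differences with conditional moment bounds of the same form as above. Define
$$\Lambda_j=\prod_{i=k}^{j-1}(1+\varrho a_i),\qquad Y_j=\frac{X_j-X_j'}{\Lambda_j},\qquad\beta_j=\frac{a_j}{1+\varrho a_j},\qquad b_j=\frac{a_j}{\Lambda_{j+1}}\le\beta_j .$$
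On $\mathcal E$, the supremum $Y^*=\sup_j|Y_j|$ is finite, $Y_k=0$, and
$$Y_{j+1}=(I+\beta_jA)Y_j+b_j\zeta_j+\beta_jf_j,\qquad|f_j|\le\eta Y^*+Ca_k. \tag{6}$$

*Bounding $Y^*$.* Put $S_j=\sum_{i=k}^{j-1}b_i\zeta_i$ and $W=\sup_j|S_j|$. Since $\varrho b_j=\Lambda_j^{-1}-\Lambda_{j+1}^{-1}$, we have $\sum b_j^2\le a_k/\varrho$. Doob's inequality gives $\mathbb EW^2\le Ca_k$. On $\mathcal E$, the sequence $v_j=Y_j-S_j$ is thus almost surely bounded, and
$$v_{j+1}=(I+\beta_jA)v_j+\beta_j(AS_j+f_j),\qquad v_k=0.$$

We use a Euclidean norm adapted to $A$. The stable and unstable subspaces are orthogonal in this norm. For some $c_0>0$ and all small $\beta>0$, the map $I+\beta A$ multiplies lengths by at most $1-c_0\beta$ on the former and by at least $1+c_0\beta$ on the latter.

Let $F=\sup_j|AS_j+f_j|$. By induction, the stable component of $v_j$ has length at most $F/c_0$. If the unstable component ever exceeded $F/c_0$, its excess would grow by a factor of at least $1+c_0\beta_j$ in every later step, and it would diverge. Hence $Y^*\le C(W+\eta Y^*+a_k)$. For small $\eta$, this gives $Y^*\le C(W+a_k)$.

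*A constraint on the noise.* Put
$$\Pi_j=\prod_{i=k}^{j-1}\big(1+\beta_i(\mu-\varrho)\big),\qquad M=\sum_{j\ge k}\frac{b_j\,\ell\zeta_j}{\Pi_{j+1}} .$$
We have $1\le|\Pi_j|\to\infty$ and $\sum_j\beta_j/|\Pi_{j+1}|\le1/(\operatorname{Re}\mu-\varrho)$. Apply $\ell$ to (6), divide by $\Pi_{j+1}$ and sum over $j$. The terms $\ell Y_j/\Pi_j$ telescope to $0$, so
$$|M|\le C(\eta W+a_k)\quad\text{on }\mathcal E. \tag{7}$$

*The constraint fails with constant probability.* The first $\lfloor k^\omega\rfloor$ indices $j\ge k$ satisfy $a_j\ge a_k/2$ and $\Lambda_{j+1}|\Pi_{j+1}|\le C$. Thus $\mathbb E|M|^2\ge a_k/C$. Burkholder's inequality gives $\mathbb E|M|^4\le C(\sum b_j^2)^2\le Ca_k^2$. By the Paley–Zygmund inequality, $|M|\ge\sqrt{a_k}/C$ with probability at least $2p_0$, for a constant $p_0>0$. By Chebyshev's inequality, $W\le C\sqrt{a_k}$ with probability at least $1-p_0$.

For small $\eta$ and large $k$, these two events together contradict (7). Hence $\mathbb P(\mathcal E)\le1-p_0$. From any point at any large time, a single copy therefore stays in $B$ forever with probability at most $\sqrt{1-p_0}$. By Lévy's zero–one law, each event $\{X_j\in B\text{ for all }j\ge k\}$ has probability $0$. ∎

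### A.2 One Episode on the Ring

Let $Q_k$ and $N_k$ now denote the table and the visit counts after $k$ episodes. Put $y_k=N_k/k$. Then $X_k=(Q_k,y_k)$ is a Markov chain. If the current counts are $N$, the step size of $e$ is $a_k\phi_e(N/k)$. Depending on the schedule,
$$\phi_e(y)=c\,\|y\|_1^{-\omega}\qquad\text{or}\qquad\phi_e(y)=c\,y_e^{-\omega}.$$

We compare episode $k+1$ with a *frozen* episode, during which the table is held at $Q_k$. Let $N^\circ$ be the visit counts of the frozen episode, and let $U$ be as in (5). Define
$$\Delta=\Big(\frac{Q_{k+1}-Q_k}{a_k},\ N_{k+1}-N_k\Big),\qquad\Delta^\circ=\big(\operatorname{diag}(\phi(y_k))\,U,\ N^\circ\big).$$

**Lemma 13.** *Let $X_k$ range over a compact set on which $y$ is strictly positive. For large $k$, the two episodes can be coupled so that, given $X_k$,*
$$\mathbb E|\Delta|^4\le C,\qquad\mathbb E|\Delta-\Delta^\circ|+\mathbb E|\Delta-\Delta^\circ|^2\le Ca_k .$$

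*Proof.* The episode length $\tau$ does not depend on the actions, and $\mathbb P(\tau>t)\le p^t$. We give both episodes the same start state, length and reward signs.

All step sizes are at most $Ca_k$, and all traces are at most $1/(1-\gamma)$. So $1+\|Q\|$ grows by a factor of at most $1+Ca_k$ per step. The table therefore stays within $a_k\Gamma$ of $Q_k$, where $\Gamma=C\tau(1+Ca_k)^\tau$, and $|\Delta|,|\Delta^\circ|\le C\Gamma$. For large $k$, we have $\mathbb E(\tau\Gamma)^4\le C$. This proves the first bound.

As $\pi$ is bounded and locally Lipschitz, the action distributions of the two episodes at a common state differ by at most $Ca_k\Gamma$ in total variation. We couple them maximally. Given $\tau$, the episodes then differ with probability at most $Ca_k\tau\Gamma$.

If the episodes agree, their errors $\delta_t$ differ by at most $2a_k\Gamma$. The values of $\phi$ differ by at most $C\tau/k\le Ca_k\tau$. In this case, $|\Delta-\Delta^\circ|\le Ca_k\tau\Gamma$. Combining both cases proves the second bound. ∎

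### A.3 Proof of Theorem 8

Put $\varepsilon_k=1/((k+1)a_k)$. This sequence tends to $1$ if $\omega=1$, and to $0$ otherwise. We have $y_{k+1}-y_k=a_k\varepsilon_k(N_{k+1}-N_k-y_k)$. By (5) and Lemma 13, on compact sets as above, $X_k$ satisfies the recursion of Lemma 12 with
$$h_k(Q,y)=\Big(\operatorname{diag}(\phi(y))\operatorname{diag}(D_Q)(I-\gamma\lambda P_Q)^{-1}(TQ-Q),\ \ \varepsilon_k(D_Q-y)\Big).$$
Here $\xi_k$ is the centered increment divided by $a_k$. It has bounded fourth moment, and $|r_k|\le Ca_k$.

*The only possible limit.* Consider the event that $Q_k$ converges, say to $Q_\infty$. On it, each pair opens each episode with conditional probability bounded below. The episode lengths are i.i.d. with finite mean. By the strong law for martingales, $y_k$ is therefore eventually bounded, and bounded away from $0$.

We may thus localize to one of countably many compact sets on which Lemma 13 applies. The same strong law then gives $y_k\to D_{Q_\infty}$. The series $\sum a_k\xi_k$ and $\sum a_kr_k$ converge, while $\sum a_k=\infty$. So the first component of $h_k$, which is continuous and independent of $k$, vanishes at the limit. This means $TQ_\infty=Q_\infty$. By Lemma 6, up to a null set, convergence of the table implies
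$$X_k\to x^*:=(Q^*,D_{Q^*}).$$

*The limit is avoided.* Because $TQ^*=Q^*$, the Jacobians $h_k'$ converge at $x^*$ to a matrix $J$ whose first block row is $(J_0,\,0)$. Here $J_0$ is the matrix of Lemma 7 with $\kappa_e=\phi_e(D_{Q^*})D_{Q^*}(e)$. These rates are proportional to $D_{Q^*}(e)$ or to $D_{Q^*}(e)^{1-\omega}$, so they meet the conditions of that lemma. Hence $J$ has a left eigenvector $\ell=(\ell_0,0)$ whose eigenvalue has positive real part.

Choose $e$ with $\ell_0(e)\ne0$. Near $x^*$, the frozen episode consists of the single pair $e$ with probability bounded below. In that case, $U=(r(e)-Q_k(e)\pm1)\mathbf 1_e$ with a fair sign. The variance of $\ell\Delta^\circ$ is thus bounded below. By Lemma 13, so is $\mathbb E[|\ell\xi_k|^2\mid X_k]$ for large $k$. Lemma 12 gives $\mathbb P(X_k\to x^*)=0$, so the table converges with probability $0$.

*The policy.* Finally, consider online one-step SARSA with $c\le1$. The table is bounded and (2) holds, as neither fact used a bound on $L$. Suppose that the policy converges, and let $\bar Q$ be the action values of its limit. Then
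$$\|TQ_t-\bar Q\|\le\gamma\|Q_t-\bar Q\|+o(1),$$
and (2) gives $Q_t\to\bar Q$. We have just shown that this has probability $0$. ∎
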